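# Erasure Decoding Evolution of Low-Overlap Generalized Product Codes under Arbitrary Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the error of the decoding evolution (DE) of generalized product codes with irregular degree distribution, uniformly in the interleaver, the schedule and the number of decoding steps. We consider the erasure channel and assume that the bit degrees, the correction capabilities and the expected number of erasures per component code are bounded. Let the code have $M$ bits, and let any two component codes share at most $\kappa$ erasures on average. Except with probability $Me^{-\gamma/\kappa}$, the decoding times of all component codes lie between two families of independent times given by the DE with offsets $\pm\epsilon$. The constant $\gamma>0$ depends only on $\epsilon$ and the three bounds. This covers window decoding of chains whose length is exponential in $1/\kappa$, and a staircase code shows that the order of this exponent is optimal.

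## I. Introduction

Product codes (PCs) [1] protect the rows and columns of an array by short component codes, which are decoded in turn. Staircase codes [2] and zipper codes [3] arrange the component codes along a chain that is decoded in a sliding window. In these codes every bit belongs to two component codes. Allowing larger and unequal degrees gives the generalized product codes (GPCs) studied by Miao, Mandelbaum, Rapp, Jäkel and Schmalen [4].

Three lines of work address the asymptotic performance of such codes. The first averages over code ensembles [5], [6]; see [7] for window decoding of low-density parity-check ensembles. The second keeps the code fixed [8], [9]. Here Häger et al. [10], [11] prove density evolution for a class of degree-2 GPCs with fixed numbers of positions and iterations. Theorem 1 of [4] extends the recursion to arbitrary degrees under the name decoding evolution (DE), and [4, Sec. IV] adapts it to window decoding. That derivation takes place on a limiting branching process and does not bound the distance to the actual decoder. The third line studies the final state of the decoder, which is the core of a random graph or hypergraph [12]–[15].

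These results do not cover a window decoder on a growing deterministic chain. Such a decoder stops before convergence, and its output depends on a number of earlier steps that grows with the chain. Its computation graph is therefore far from a tree.

In this work, we bound the error of the DE for every schedule and every number of steps. We assume an erasure channel, bounded degrees and correction capabilities, and a bounded expected number of erasures per component code. Let $M$ be the code length, and let $\kappa$ bound the expected number of erasures shared by two component codes. Theorem 1 shows that an erased bit $e$ is still unknown after $\ell$ steps with a probability $P_e(\ell)$ satisfying

$$\prod_{u\in e}x_u^-(\ell)-Me^{-\gamma/\kappa}\;\le\;P_e(\ell)\;\le\;\prod_{u\in e}x_u^+(\ell)+Me^{-\gamma/\kappa}.$$

The products run over the component codes of $e$, and $\boldsymbol x^\pm$ is the DE with an arbitrarily small fixed offset $\pm\epsilon$. The theorem also bounds the joint law of all decoding times. It allows mixtures of component codes, which [4] lists as future work.

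If two component codes share at most one bit and the erasure probability is $p$, then $\kappa=p$, and lengths up to $e^{\gamma/(2p)}$ are covered. Proposition 1 shows that the DE can fail at length $e^{O(1/p)}$. If every component code corrects at least two erasures, the offset can be traded for a small change of the channel (Corollary 1).

The proof replaces the bits, batch by batch, with independent loads on the component codes. Replacing interactions by independent fields is the idea of the interpolation method [16], [17], where it bounds a free energy or an entropy. Here it yields a coupling of entire trajectories. We also use Sellke's exponential thresholds [18] and the threshold representation of Kempe, Kleinberg and Tardos [19].

**Notation:** We write $[r]=\{1,\dots,r\}$. The Poisson law with mean $\lambda$ is $\mathsf{Po}(\lambda)$, and the exponential law with mean 1 is $\mathsf{Exp}(1)$. We put $\Psi_{\ge j}(\lambda)=\mathbb P(\mathsf{Po}(\lambda)\ge j)$ for $\lambda>0$, and $\Psi_{\ge j}(\lambda)=0$ for $\lambda\le0$. For a set $e$, we abbreviate $e\setminus\{v\}$ to $e-v$.

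## II. GPCs and Residual Hypergraphs

**Definition 1.** A GPC has a set $V$ of check nodes (CNs), one per component code, and a set $E$ of $M\ge2$ bits. We identify a bit $e$ with its set of CNs, allowing different bits to have the same set. Every CN has at least one bit. CN $v$ corrects $t_v$ erasures. The set $X$ of erased bits contains each $e$ independently with probability $p_e$. The *mass* of $F\subseteq E$ is $p(F)=\sum_{e\in F}p_e$.

The code and channel have *parameters* $(r,t,c,\kappa)$, with $c\ge1$ and $\kappa>0$, if

$$2\le|e|\le r,\qquad 1\le t_v\le t,\qquad p(\{e:v\in e\})\le c,\qquad p(\{e:u,v\in e\})\le\kappa$$

for all bits $e$ and all CNs $u\ne v$. We call $\kappa$ the *overlap*. △

In particular, $p_e\le\kappa$ and $|V|\le rM$.

**Definition 2.** A *schedule* is a deterministic sequence $\mathcal W_1,\dots,\mathcal W_L$ of subsets of $V$. Let $\deg_v(X,A)=|\{e\in X:v\in e\subseteq A\}|$. The sets of CNs that have not yet been decoded successfully are $A_0=V$ and

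$$A_{\ell+1}=A_\ell\setminus\{v\in\mathcal W_{\ell+1}:\deg_v(X,A_\ell)\le t_v\}.\tag{1}$$

The residual hypergraph after step $\ell$ consists of the bits $e\in X$ with $e\subseteq A_\ell$. For $p_e>0$, we put $P_e(\ell)=\mathbb P(e\subseteq A_\ell\mid e\in X)$. △

**Definition 3.** For $\boldsymbol x\in[0,1]^V$, let $\lambda_v(\boldsymbol x)=\sum_{e\ni v}p_e\prod_{u\in e-v}x_u$. The *DE with offset* $\sigma$ starts from $x_v(0)=z_v(0)=1$. For $v\in\mathcal W_{\ell+1}$ it sets

$$x_v(\ell+1)=\Psi_{\ge t_v}\big(\lambda_v(\boldsymbol x(\ell))+\sigma\big),\qquad z_v(\ell+1)=\Psi_{\ge t_v+1}\big(\lambda_v(\boldsymbol x(\ell))+\sigma\big).\tag{2}$$

The values of all other CNs are unchanged. We write $x_v^\pm,z_v^\pm$ for the offsets $\sigma=\pm\epsilon$. △

By induction, these sequences are nonincreasing in $\ell$. Suppose that $\sigma=0$, $p_e=p$, $t_v=t$, and each step consists of whole positions in the sense of [4]. Then (2) is the recursion of [4, Thm. 1 and Sec. IV].

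**Example 1.** In a PC of any dimension and in a staircase code, two CNs share at most one bit. With component length $n$ and $p_e=c/n$, we can take $\kappa=c/n$, whatever the length of the chain.

**Example 2.** Some condition on the overlap is needed. Take an $n\times n$ PC with $p_e=c/n$ and duplicate every row CN. The rows, their copies and the columns form three positions with the same DE as the 3D PC. Decode the rows and then their copies. The second step recovers nothing, so $P_e(2)\to\Psi_{\ge t}(c)$. The DE predicts the smaller value $\Psi_{\ge t}(c)\,\Psi_{\ge t}(c\Psi_{\ge t}(c))$.

## III. Decoding Evolution under Arbitrary Schedules

This section leads to Theorem 1, which is stated at its end. The main task is to enclose $(A_\ell)$ between two processes in which the CNs leave independently.

Fix $r,t,c$ and $\epsilon\in(0,1]$. A *constant* depends only on these four numbers. In Secs. III-A to III-D we also allow $t_v=0$.

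An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Me^{-\gamma/\kappa}$ for a constant $\gamma>0$. For $C\ge1$ we have
$$\min\{1,M^Ce^{-\gamma/\kappa}\}\le Me^{-\gamma/(C\kappa)}.$$
Since $M\ge2$, union bounds over polynomially many events in $M$ are therefore allowed. By decreasing $\gamma$, we may assume that $\kappa$ is below any given positive constant. We may also assume that each such failure bound is below 1, since otherwise there is nothing to prove.

We use three standard inequalities.

- **McDiarmid [20].** Suppose a function of independent variables changes by at most $c_u$ when variable $u$ is changed. Then it deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/\sum_uc_u^2)$.
- **Chernoff.** Let $\Sigma$ be a sum of independent variables in $[0,b]$. Then $\mathbb P(\Sigma\ge2\mu)\le e^{-\mu/(3b)}$ if $\mathbb E\Sigma\le\mu$, and $\mathbb P(\Sigma\le\mu/2)\le e^{-\mu/(8b)}$ if $\mathbb E\Sigma\ge\mu$.
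- **Le Cam [21].** The total variation distance between $|X\cap F|$ and $\mathsf{Po}(p(F))$ is at most $\sum_{e\in F}p_e^2$.

### A. Concentration and Decoupling

**Lemma 1.** Fix constants $B\ge1$ and $\delta>0$, a CN $v$, and a set $F$ of bits containing $v$. Let $y_{u,e}(\ell)\in[0,B]$ be random and nonincreasing in $\ell$, and let the families belonging to different CNs $u$ be independent. Put
$$G(\ell)=\sum_{e\in F}p_e\prod_{u\in e-v}y_{u,e}(\ell).$$
Then w.o.p. $|G(\ell)-\mathbb EG(\ell)|\le\delta$ for all $\ell\le L$.

*Proof.* Changing the family of $u$ changes $G(\ell)$ by at most $c_u=B^rp(\{e\in F:u\in e\})$, and $\sum_{u\ne v}c_u^2\le B^{2r}rc\kappa$. So for fixed $\ell$, the deviation is at most $\delta/2$ w.o.p.

Split $\{0,\dots,L\}$ into at most $1+2B^rc/\delta$ intervals on which $\mathbb EG$ varies by at most $\delta/2$. Apply the bound at their endpoints and use the monotonicity of $G$. ∎

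Recovering a bit affects several CNs at once, at a time determined by the history of the decoder. The next lemma replaces such simultaneous, adaptive events by independent ones.

**Definition 4.** Let $S$ be a finite set of items, each having one of $r$ colors. A *test sequence* consists of a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$ and $J$ tests. Test $j$ has a set $f_j\subseteq S$ of items of distinct colors and a weight $a_j\ge0$, both $\mathcal F_{j-1}$-measurable. It also has a success event $\xi_j\in\mathcal F_j$.

An item $s$ is *hit by time* $j$ if it belongs to a successful test $i\le j$. Its *exposure* is $\Lambda_s(j)=\sum_{i\le j:\,s\in f_i}a_i$. △

**Lemma 2.** For all $r$, $\Lambda\ge1$ and $\delta\in(0,1)$, there is $\gamma>0$ with the following property. Suppose that always
$$\Lambda_s(J)\le\Lambda\quad\text{and}\quad\sum_{j:\,s,s'\in f_j}a_j\le\kappa\qquad(s\ne s').$$
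In each case below, an extension of the probability space carries thresholds $(T_s)_{s\in S}$ that are independent of each other and of $\mathcal F_0$, and satisfy

$$|\mathbb P(T_s\le y)-\mathbb P(\mathsf{Exp}(1)\le y)|\le\delta\qquad(y\in\mathbb R).\tag{3}$$

Except with probability $2r|S|Je^{-\gamma/\kappa}$, the stated implication holds for all $s$ and $j$.

- **(a)** If $\mathbb P(\xi_j\mid\mathcal F_{j-1})\le1-e^{-a_j}$ for all $j$, then an item hit by time $j$ has $T_s\le\Lambda_s(j)$.
- **(b)** If $\mathbb P(\xi_j\mid\mathcal F_{j-1})\ge1-e^{-a_j}$ for all $j$, then an item not hit by time $j$ has $T_s>\Lambda_s(j)$.

*Proof.* We use induction on the number of colors, the case of no colors being empty. With extra randomness, enlarge the success events in (a), or shrink them in (b), until their conditional probabilities equal $1-e^{-a_j}$. Then delete from each $f_j$ the items already hit. The conclusion for this modified sequence implies the conclusion for the original one.

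*The first color.* Give each item $s$ of color 1 an independent $\mathsf{Exp}(1)$ clock $C_s$, as in [18]. Let a test $j$ containing $s$ succeed exactly when $C_s\le\Lambda_s(j)$. Draw everything else from its conditional law with fresh randomness. By memorylessness, this preserves the law of the test sequence. Given $\mathcal F_j$, the clocks are independent, and $C_s-\Lambda_s(j)$ is $\mathsf{Exp}(1)$ if $s$ has not been hit.

Put $T_s=C_s+N_s$ with independent noise $N_s$. In case (a), $-N_s$ is exponential with mean $\delta$; in case (b), $N_s$ is. The required implication then holds surely for color 1. So does (3), because the distribution function of $\mathsf{Exp}(1)$ is 1-Lipschitz.

*Conditioning on these thresholds.* Let $\mathcal G_j$ be generated by $\mathcal F_j$ and the thresholds of color 1. Let $\varphi$ and $\varphi_*$ be the densities of $N_s$ and $T_s$. Put $h=\varphi/\varphi_*$, with $h=0$ where $\varphi=0$.

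Given $T_s$, the clock has density proportional to $e^{-y}\varphi(T_s-y)$ on $y\ge0$. Its hazard rate at $y$ is therefore $h(T_s-y)$. Moreover $\mathbb Eh(T_s)=1$, and $h\le1+1/\delta$ in case (a). Choose $K\ge1+1/\delta$, depending only on $\delta$ and $\Lambda$, such that $\bar h=\min\{h,K\}$ satisfies $\mathbb E\bar h(T_s)\ge1-\delta/(8\Lambda)$. Define
$$a_j'=\int_{\Lambda_s(j-1)}^{\Lambda_s(j)}\bar h(T_s-y)\,dy$$
if $f_j$ contains an item $s$ of color 1, and $a'_j=a_j$ otherwise. Then $a_j'\le Ka_j$. The probability $\mathbb P(\xi_j\mid\mathcal G_{j-1})$ equals $1-e^{-a_j'}$ in case (a), and is at least this in case (b).

*The other exposures hardly change.* Fix an item $s'$ of another color, and let $\Lambda'_{s'}$ be its exposure under the weights $a'_j$. We may assume $K\kappa\le\delta/(8\Lambda)$, since otherwise the lemma is trivial for small $\gamma$.

Memorylessness gives $|\mathbb E\bar h(T_s-y)-\mathbb E\bar h(T_s)|\le Ky$ for $y\ge0$. A test containing two items has $a_j\le\kappa$. Hence, if $s'\in f_j$,

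$$\big|\mathbb E[a_j'\mid\mathcal F_{j-1}]-a_j\big|\le a_j\delta/(4\Lambda).\tag{4}$$

Let $D_j=(a_j'-\mathbb E[a_j'\mid\mathcal F_{j-1}])\mathbf 1\{s'\in f_j\}$ and $\Sigma_j=D_1+\dots+D_j$. Then $|D_j|\le Ka_j$, and $D_j=0$ unless $f_j$ contains both $s'$ and an item $s$ of color 1.

In that case, let $R$ be the part of $\Sigma_{j-1}$ coming from tests that contain the same $s$. Given $\mathcal F_{j-1}$, the pair $(R,D_j)$ depends only on $T_s$, so it is independent of $\Sigma_{j-1}-R$. Also $|R|+|D_j|\le K\kappa$. For $|\theta|K\kappa\le1$,
$$e^{\theta(R+D_j)}-e^{\theta R}-\theta D_j=\theta\int_0^{D_j}\big(e^{\theta(R+y)}-1\big)\,dy\le2\theta^2K^2\kappa a_j .$$
Since $D_j$ is conditionally centered and $e^{\theta R}\ge1/3$, we get
$$\mathbb E[e^{\theta\Sigma_j}\mid\mathcal F_{j-1}]\le e^{6\theta^2K^2\kappa a_j}\,\mathbb E[e^{\theta\Sigma_{j-1}}\mid\mathcal F_{j-1}].$$

The exposure $\Lambda_{s'}(j)$ is $\mathcal F_{j-1}$-measurable. Thus $\mathbb E\exp(\theta\Sigma_j-6\theta^2K^2\kappa\Lambda_{s'}(j))$ is nonincreasing in $j$, and $\mathbb Ee^{\theta\Sigma_j}\le e^{6\theta^2K^2\kappa\Lambda}$. Taking $\theta=\pm\delta/(48K^2\kappa\Lambda)$ gives
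$$\mathbb P(|\Sigma_j|>\delta/4)\le2\exp\big(-\delta^2/(384K^2\Lambda\kappa)\big).$$
Outside these at most $|S|J$ events, (4) yields $|\Lambda'_{s'}(j)-\Lambda_{s'}(j)|\le\delta/2$ for all $s'$ and $j$.

*The remaining colors.* Apply the induction hypothesis to the other colors, with filtration $(\mathcal G_j)$, weights $a_j'$, and parameters $K\Lambda$, $K\kappa$, $\delta/2$. The resulting thresholds are independent of $\mathcal G_0$. Subtract $\delta/2$ from them in case (a), and add $\delta/2$ in case (b). ∎

### B. Interpolating Systems

We treat both bounds together. In the *lower case* we write $x,z$ for $x^-,z^-$, and in the *upper case* for $x^+,z^+$. Put $\lambda_v(\ell)=\lambda_v(\boldsymbol x(\ell))$, and define

$$\psi=\Psi_{\ge t+1}(\epsilon/2),\quad \beta=\frac{\epsilon}{4rc},\quad \mu_0=\frac{\psi^r\beta\epsilon}{4},\quad \alpha=\frac{\Psi_{\ge t+1}(\mu_0)}2,\quad \rho=\frac{\alpha}{13r^2c}.$$

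A further constant $\eta>0$ is chosen sufficiently small in terms of these, and we assume $\kappa\le\eta/2$. Constants implied by $O(\cdot)$ do not depend on $\eta$.

A *system* consists of a set $X'$ of erased bits and nonincreasing external loads $g_v(\ell)\in\mathbb N_0\cup\{\infty\}$. It evolves by (1), with the *count* $\deg_v(X',A_\ell)+g_v(\ell)$ in place of $\deg_v(X,A_\ell)$. In the lower case, every system has one more rule: a CN $v\in\mathcal W_{\ell+1}$ with $\lambda_v(\ell)\le\epsilon$ leaves regardless of its count. All comparisons between systems go by induction on $\ell$, since larger counts keep more CNs.

**Reserve.** In the lower case we set some bits aside. For each $v$ with $\lambda_v(0)>\epsilon$, let $\ell_v$ be the last $\ell\le L$ with $\lambda_v(\ell)>\epsilon$. Call $e\ni v$ *eligible* for $v$ if $x_u(\ell_v)>0$ for all $u\in e-v$. The eligible bits have mass greater than $\epsilon$.

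Offer each bit independently to at most one of its CNs, choosing each with probability $\beta$. Let $R_v$ consist of the eligible bits offered to $v$, and let $R=\bigcup_vR_v$. By Chernoff's inequality, we can fix an outcome in which

$$p(R_v)\ge\beta\epsilon/2\ \text{ for all these }v,\qquad p(\{e\in R:u\in e\})\le\epsilon/2\ \text{ for all }u\in V.\tag{5}$$

In the upper case, put $R=\emptyset$.

**Batches.** Partition $E\setminus R$ into $m=\lfloor2rc/\eta\rfloor+1\le3rc/\eta$ batches $E_1,\dots,E_m$, each having mass at most $\eta$ at every CN. This can be done greedily: when a bit is placed, fewer than $m$ batches have mass above $\eta/2$ at one of its CNs.

**Ports.** Each CN $v$ has $r$ *ports* $(v,1),\dots,(v,r)$, and $(v,i)$ has color $i$. Order the CNs of each bit $e$, and let $e$ use port $i$ at its $i$th CN. Write $s(u,e)$ for the port that $e$ uses at $u$, and $\bar e$ for the set of its ports. For a port $s$ of $v$, define
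$$F_{s,k}=\{e\in E_k:s\in\bar e\},\qquad\lambda_{s,k}(\ell)=\sum_{e\in F_{s,k}}p_e\prod_{u\in e-v}x_u(\ell).$$

**Loads.** Take the following variables, independent of each other and of $X$:

- *Decoys* $Y_{v,0},\dots,Y_{v,r}$ with $\mathbb P(Y_{v,i}\ge j)=\rho^j$ for $j\in\mathbb N_0$. For a port $s=(v,i)$, write $Y_s=Y_{v,i}$. The remaining decoy $Y_{v,0}$ is the *monitor* of $v$.
- Unit-rate Poisson processes $\Pi_{s,k}$, one for each port and batch.
- *Locks* $I_{s,k}$, equal to $\infty$ with probability $4\rho\eta$ and to $0$ otherwise.

Let $\chi(y)=y$ for $y\le1$. For $y\ge2$, let $\chi(y)=1$ in the lower case and $\chi(y)=\infty$ in the upper case.

For $0\le k\le m$, the system $\mathcal S_k$ has the erased bits $X\cap(E_1\cup\dots\cup E_k)$ and the loads

$$g_v(\ell)=\sum_{i=0}^r\chi(Y_{v,i})+\sum_{s\text{ port of }v}\Big(\sum_{j>k}\Pi_{s,j}(\lambda_{s,j}(\ell))+\sum_{j\in\mathcal J_k}I_{s,j}\Big).$$

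Here $\mathcal J_k=[k]$ in the lower case and $\mathcal J_k=[m]\setminus[k]$ in the upper case. We denote the trajectory of $\mathcal S_k$ by $(A^k_\ell)$. A given CN has a nonzero decoy or lock with probability at most

$$(r+1)\rho+4rm\rho\eta\le\alpha.\tag{6}$$

In $\mathcal S_0$ the CNs evolve independently. We claim that, in the lower case,

$$\mathbb P(v\in A^0_\ell)\ge z_v(\ell),\qquad\mathbb P(v\in A_\ell^0\mid Y_{v,0}\ge1)\ge x_v(\ell),\tag{7}$$

and that both inequalities are reversed in the upper case. This is clear if $v$ has not yet been scheduled. Otherwise, let $j+1\le\ell$ be its last scheduled step. Then $v\in A^0_\ell$ exactly when $g_v(j)>t_v$ and, in the lower case, $\lambda_v(j)>\epsilon$.

In the lower case, the Poisson part of $g_v(j)$ has mean at least $\lambda_v(j)-\epsilon/2$ by (5). This gives (7), and also

$$\mathbb P(v\in A_\ell^0)\ge\psi\quad\text{whenever }x_v(\ell)>0.\tag{8}$$

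In the upper case, the Poisson part has mean $\lambda_v(j)$. The rest of the load is $0$ except with probability at most $\alpha$. Given $Y_{v,0}\ge1$, it is $1$ except with probability at most $\alpha$. Since $\alpha\le\Psi_{\ge t+1}(\epsilon)$, the exceptional event is no more likely than an independent $\mathsf{Po}(\epsilon)$ variable exceeding $t$. This proves the reversed inequalities.

### C. Replacing One Batch

The decoys hide the bits of one batch: the numbers of erasures at the ports reveal little about which bits are erased. This keeps the conditional law of the batch explicit throughout decoding.

**Lemma 3.** For every $k\le m$, the systems $\mathcal S_k$ and $\mathcal S_0$ can be coupled, with equal monitors, so that the following holds w.o.p. For all $\ell$, we have $A_\ell^k\supseteq A^0_\ell$ in the lower case and $A^k_\ell\subseteq A^0_\ell$ in the upper case.

*Proof.* We use induction on $k$, which is legitimate because $m$ is a constant. The case $k=0$ is trivial. Let $k\ge1$, and write
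$$F_s=F_{s,k},\qquad\lambda_s=\lambda_{s,k},\qquad\mu_s=p(F_s)\le\eta,\qquad X_k=X\cap E_k.$$
Let $Z$ collect all ingredients of $\mathcal S_k$ other than $X_k$ and the port decoys. In particular, $Z$ contains the monitors.

*Step 1: Independent occupancies.* Put $d_s=|X_k\cap F_s|$ and $b_s=Y_s+d_s$. Test the bits of $E_k$ in a fixed order, with weights $-\ln(1-p_e)$, where success means $e\in X_k$. The total weight at port $s$ is a deterministic number $\bar\mu_s=\mu_s+O(\eta^2)$. We apply Lemma 2 with $\delta=\eta^2$, independently of the decoys and of $Z$.

In the lower case, use part (b) with the sets $\bar e$. Let $\hat d_s$ indicate that the threshold of $s$ is at most $\bar\mu_s$. Then w.o.p. $\hat d_s\le d_s$ for all $s$.

In the upper case, use part (a) with two copies of each port. A test uses the first copy until that copy is hit, and the second copy afterwards. Let $\iota_s,\iota_s'$ indicate that their thresholds are at most $\bar\mu_s$, and put $\hat d_s=\iota_s(1+\iota_s')$. Then w.o.p. $\hat d_s\ge\min\{d_s,2\}$ for all $s$.

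The variables $\hat b_s=Y_s+\hat d_s$ are independent, and

$$\mathbb P(\hat b_s\ge1)=\rho+(1-\rho)\mu_s+O(\eta^2),\qquad\rho^2\le\mathbb P(\hat b_s\ge2)\le\rho^2+\rho\eta+O(\eta^2).\tag{9}$$

Moreover, w.o.p. for all $s$,

$$\chi(\hat b_s)\le\chi(b_s)\ \text{ (lower case)},\qquad\chi(\hat b_s)\ge\chi(b_s)\ \text{ (upper case)}.\tag{10}$$

Now redraw $\hat{\boldsymbol b}$ from its conditional law given $\boldsymbol b$, using fresh randomness. This preserves the joint law of $(\boldsymbol b,\hat{\boldsymbol b})$. It also ensures that $\hat{\boldsymbol b}$ carries no information about $X_k$ beyond $\boldsymbol b$.

*Step 2: An observable system.* Call a port $s$ *cleared* at time $\ell$ if some bit of $X_k\cap F_s$ is not contained in the current set of CNs. In $\mathcal S_k$, the decoy $Y_s$ and the bits of $X_k\cap F_s$ contribute to the count of their CN. Define a system $\mathcal S'$, with trajectory $(A'_\ell)$, by replacing this contribution with
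$$g_s'(\ell)=\begin{cases}0&\text{if }\chi(b_s)=1\text{ and }s\text{ is cleared at time }\ell,\\ \chi(b_s)&\text{otherwise.}\end{cases}$$
For any current set of CNs, this does not increase the contribution in the lower case, and does not decrease it in the upper case. Therefore

$$A^k_\ell\supseteq A'_\ell\ \text{ (lower case)},\qquad A_\ell^k\subseteq A_\ell'\ \text{ (upper case)}.\tag{11}$$

*Step 3: Independent thresholds.* Let $\mathcal F_0$ be generated by $Z$, $\boldsymbol b$ and $\hat{\boldsymbol b}$. Because the decoys are geometric, the conditional law of $X_k$ is proportional to

$$\mathbf 1\{d_s\le b_s\text{ for all }s\}\prod_{e\in X_k}w_e,\qquad w_e=\frac{p_e}{1-p_e}\,\rho^{-|e|}.\tag{12}$$

We run $\mathcal S'$ while revealing $X_k$ only as needed. In round $\ell=1,\dots,L$, test one by one the bits $e\in E_k$ such that
$$e\subseteq A'_{\ell-1},\qquad e\not\subseteq A'_\ell,\qquad b_s\ge1\text{ for all }s\in\bar e.$$
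The test has the set $\bar e$ and succeeds if $e\in X_k$. A port is cleared at time $\ell$ exactly when it is hit by the end of round $\ell$. Thus $\mathcal F_0$ and the first $\ell$ rounds determine $A'_{\ell+1}$. No bit is tested twice, and we pad with empty tests to obtain $J=M$.

Consider an untested bit $e$. By (12), given the status of all other bits, $e\in X_k$ has probability $w_e/(1+w_e)$ if its ports have room for it, and probability $0$ otherwise. Given the past tests, its probability is therefore at most $w_e/(1+w_e)\le1-e^{-w_e}$. In the lower case we give its test the weight $w_e$, and part (a) of Lemma 2 applies.

In the upper case, suppose that no port of the bit $e$ under test has been hit. Another bit of $X_k$ uses one of these ports with conditional probability at most $2r\eta\rho^{-r}$. So the test succeeds with probability at least $(1-K_0\eta)w_e$, where $K_0=2(r+1)\rho^{-r}$. We use this number as the weight, and use weight $0$ if a port of $e$ has been hit. Then part (b) applies.

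In both cases, exposures are at most $2\rho^{-r}$ and pair sums are at most $2\rho^{-r}\kappa$. With $\delta=\eta^2$, we obtain thresholds $T_s$ that are independent of each other and of $\mathcal F_0$. We write $\Lambda_s[\ell]$ for the exposure after round $\ell$.

*Step 4: The monitors determine the exposures.* For a port $s$ of $v$ and a set $A\subseteq V$, put
$$H_s(A)=\sum_{e\in F_s}p_e\prod_{u\in e-v}\rho^{-1}\mathbf 1\{Y_{u,0}\ge1,\ u\in A\}.$$
We show that there is $K_1=O(1)$ such that w.o.p.

$$\big|\rho\Lambda_s[\ell]-H_s(V)+H_s(A'_\ell)\big|\le K_1\eta^2\tag{13}$$

whenever $v\in A'_\ell$, $b_s\ge1$ and, in the upper case, $s$ is not cleared at time $\ell$.

Call a CN *untouched* if it lies in no bit of $X_k$. Let $F_s'$ consist of the bits $e\in F_s$ for which all CNs in $e-v$ are untouched. Then
$$p(F_s\setminus F'_s)\le\sum_{e'\in X_k}\ \sum_{u\in e'-v}p(\{e\in F_s:u\in e\}).$$
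The right side is a sum of independent terms in $[0,r\kappa]$ with total mean at most $r\eta^2$. So w.o.p. $p(F_s\setminus F_s')\le2r\eta^2$ for all $s$.

The ports of an untouched CN are never hit, and their occupancies equal their decoys. Under the stated conditions, each tested bit of $F_s'$ therefore has weight $p_e\rho^{-|e|}(1+O(\eta))$. Hence
$$\rho\Lambda_s[\ell]=G_s(0)-G_s(\ell)+O(\eta^2),$$
where
$$G_s(\ell)=\sum_{e\in F'_s}p_e\prod_{u\in e-v}\rho^{-1}\mathbf 1\{Y_{s(u,e)}\ge1,\ u\in A'_\ell\}.$$
Let $G_s^0(\ell)$ be the same sum with $Y_{u,0}$ in place of $Y_{s(u,e)}$. Then $G^0_s(\ell)=H_s(A'_\ell)+O(\eta^2)$.

Now condition on all ingredients of $\mathcal S_k$ except the order of the $r+1$ decoy values at each untouched CN. The count of such a CN is symmetric in its decoys, so the whole trajectory $(A'_\ell)$ is determined. The orders are independent and uniform. Thus $G_s(\ell)$ and $G_s^0(\ell)$ have the same conditional mean. By Lemma 1, w.o.p. they differ by at most $2\eta^2$ for all $s$ and $\ell$. This proves (13).

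*Step 5: Construction of $\mathcal S_{k-1}$.* Define the deterministic, nondecreasing sequence
$$q_s(\ell)=\rho^{-1}\max\{0,\ \mu_s-\lambda_s(\ell)\pm(K_1+2)\eta^2\},$$
with $+$ in the lower case and $-$ in the upper case. Put
$$\hat g_s(\ell)=\begin{cases}0&\text{if }\chi(\hat b_s)=1\text{ and }T_s\le q_s(\ell),\\ \chi(\hat b_s)&\text{otherwise.}\end{cases}$$
These loads are independent of each other and of $Z$.

By (3), $\mathbb P(T_s\le q_s(\ell))=(\mu_s-\lambda_s(\ell))/\rho+O(\eta^2)$. Together with (9), this gives
$$\mathbb P(\hat g_s(\ell)\ge1)=\begin{cases}\rho+\lambda_s(\ell)-\rho\mu_s+O(\eta^2)&\text{(lower case)},\\ \rho+(1-\rho)\lambda_s(\ell)+O(\eta^2)&\text{(upper case)}.\end{cases}$$

We compare $\hat g_s$ with $g_s^*(\ell)=\chi(Y_s^*)+\Pi_{s,k}(\lambda_s(\ell))$, where $Y_s^*$ is a new decoy. Here $\mathbb P(g^*_s(\ell)\ge1)=\rho+(1-\rho)\lambda_s(\ell)+O(\eta^2)$. All these probabilities are at most $1/4$. Adding an independent lock raises each of them by at least $3\rho\eta$, and hence to at least

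$$\rho+\lambda_s(\ell)+2\rho\eta-O(\eta^2).\tag{14}$$

Two random nonincreasing loads can be coupled so that $g\le\tilde g$, provided that
$$\mathbb P(g(0)\ge2)\le\mathbb P(\tilde g\equiv\infty),\qquad\mathbb P(g(0)\ge2\text{ or }g(\ell)\ge1)\le\mathbb P(\tilde g(\ell)\ge1)\ \text{ for all }\ell.$$
To see this, replace $g$ by $\infty$ when $g(0)\ge2$, and replace $\tilde g$ by $\min\{\tilde g,1\}$ unless $\tilde g\equiv\infty$. The possible loads are then totally ordered, and the conditions compare their tail probabilities.

In the lower case, take $g=g_s^*$ and $\tilde g=\hat g_s+I_{s,k}$. The first condition holds because $\mathbb P(g(0)\ge2)\le\rho\eta+\eta^2\le4\rho\eta$. The left side of the second is at most $\rho+\lambda_s(\ell)+\eta^2$, so (14) suffices for small $\eta$.

In the upper case, take $g=\hat g_s$ and $\tilde g=g_s^*+I_{s,k}$. The first condition follows from (9) and $\mathbb P(\tilde g\equiv\infty)\ge\rho^2+3\rho\eta$. The left side of the second equals $\mathbb P(\hat g_s(\ell)\ge1)$, so (14) again suffices.

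Performing these couplings independently at all ports gives

$$g_s^*\le\hat g_s+I_{s,k}\ \text{ (lower case)},\qquad\hat g_s\le g_s^*+I_{s,k}\ \text{ (upper case)}.\tag{15}$$

Build $\mathcal S_{k-1}$ from the new variables $Y_s^*$, $\Pi_{s,k}$ and, in the upper case, $I_{s,k}$. Take its other ingredients from $Z$. It has the correct law and the same monitors as $\mathcal S_k$. Attach $\mathcal S_0$ to it by the induction hypothesis.

*Step 6: Comparison of the trajectories.* Apply Lemma 1 to $H_s(A_\ell^0)$ with $\delta=\eta^2$. By (7), its mean is at least $\lambda_s(\ell)$ in the lower case and at most $\lambda_s(\ell)$ in the upper case. At $\ell=0$ the mean is $\mu_s$. Since $H_s$ is increasing, the induction hypothesis gives w.o.p., for all $s$ and $\ell$,

$$H_s(V)-H_s(A^{k-1}_\ell)\ \begin{cases}\le\mu_s-\lambda_s(\ell)+2\eta^2&\text{(lower case)},\\ \ge\mu_s-\lambda_s(\ell)-2\eta^2&\text{(upper case)}.\end{cases}\tag{16}$$

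Assume (10), (13), (16) and the implication of Lemma 2 from Step 3. What remains is a deterministic induction on $\ell$.

In the lower case, suppose $A'_\ell\supseteq A_\ell^{k-1}$. Let $s$ be a port of a CN in $A_\ell^{k-1}$ with $\hat g_s(\ell)=1$. Then $b_s\ge1$, and (13) and (16) give $\Lambda_s[\ell]\le q_s(\ell)<T_s$. So $s$ is not cleared, and $g'_s(\ell)=1$. By (15), each CN of $A_\ell^{k-1}$ has at least as large a count in $\mathcal S'$ as in $\mathcal S_{k-1}$. Hence $A'_{\ell+1}\supseteq A^{k-1}_{\ell+1}$.

In the upper case, suppose $A'_\ell\subseteq A^{k-1}_\ell$, and let $s$ be a port of a CN in $A'_\ell$. If $g'_s(\ell)=\infty$, then $\hat g_s(\ell)=\infty$ by (10). If $g_s'(\ell)=1$, then $\hat b_s\ge1$ and $s$ is not cleared. In that case $T_s>\Lambda_s[\ell]\ge q_s(\ell)$ by (13) and (16), so $\hat g_s(\ell)\ge1$. Now (15) gives $A'_{\ell+1}\subseteq A^{k-1}_{\ell+1}$.

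Combining these inclusions with (11) and the induction hypothesis proves the lemma. ∎

### D. Removing the External Loads

In the upper case, $\mathcal S_m$ is the actual decoder with nonnegative loads added. So w.o.p. $A_\ell\subseteq A_\ell^m\subseteq A^0_\ell$ for all $\ell$.

In the lower case, the reserve has to supply the loads of $\mathcal S_m$. Say that a set $A$ *protects* $v$ if at least $t+1$ bits $e\in X\cap R_v$ satisfy $e-v\subseteq A$. Let $\phi_v(A)$ be the probability of this event for fixed $A$; it is increasing in $A$. A CN with $\lambda_v(0)\le\epsilon$ is never protected.

By (5) and (8), the mass of $\{e\in R_v:e-v\subseteq A^0_{\ell_v}\}$ has mean at least $2\mu_0$. By Lemma 1, it is w.o.p. at least $\mu_0$. Lemma 3 and Le Cam's inequality now give, w.o.p. for all $v$ with $\lambda_v(0)>\epsilon$,

$$\phi_v(A_\ell^m)\ge\Psi_{\ge t+1}(\mu_0)-c\kappa\ge\alpha\qquad(\ell\le\ell_v).\tag{17}$$

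Let $\mathcal S^*$ be the system with erased bits $X\setminus R$ in which $v$ has load $\infty$ while the current set $A_\ell^*$ protects it, and load $0$ afterwards. Then $A_\ell\supseteq A_\ell^*$ by induction, because a protected CN of $A^*_\ell$ has at least $t+1$ erasures in the actual decoder.

We now use the threshold representation of [19]. The sets $R_v$ are disjoint, and the sets $A_\ell^*$ decrease. Condition on $X\setminus R$ and on all protection indicators before time $\ell$. The CNs protected at time $\ell-1$ then remain protected independently, with probabilities $\phi_v(A_\ell^*)/\phi_v(A_{\ell-1}^*)$. The law of $(A_\ell^*)$ is therefore unchanged if $v$ is instead declared protected when $U_v\le\phi_v(A^*_\ell)$, for independent uniform variables $U_v\in(0,1)$.

Couple this version with $\mathcal S_m$, using the same $X\setminus R$. By (6), we can arrange that $U_v\le\alpha$ whenever $v$ has a nonzero load in $\mathcal S_m$.

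Assume (17) and $A_\ell^*\supseteq A_\ell^m$. A CN $v\in\mathcal W_{\ell+1}\cap A^m_{\ell+1}$ has $\lambda_v(\ell)>\epsilon$, so $\ell\le\ell_v$. If its load in $\mathcal S_m$ is nonzero, it is protected. Otherwise it has more than $t_v$ bits of $X\setminus R$ inside $A_\ell^m$. In both cases $v\in A^*_{\ell+1}$.

Joining the couplings, we obtain w.o.p. $A_\ell\supseteq A_\ell^*\supseteq A_\ell^m\supseteq A_\ell^0$ for all $\ell$.

In both cases, the exit times of the CNs in $\mathcal S_0$ are independent. By (7) and a quantile coupling at each CN, they are bounded on the required side by independent times with tails $z_v^\pm(\ell)$. This establishes part (i) of Theorem 1 below.

### E. From Component Codes to Bits

Now let all $t_v\ge1$, and fix a bit $e$. Modify the instance by setting $p_e=0$ and lowering $t_u$ by one for each $u\in e$. We mark the modified quantities with a tilde.

Given $e\in X$, the two decoders agree up to and including the first step at which a CN of $e$ succeeds. Hence $P_e(\ell)=\mathbb P(e\subseteq\tilde A_\ell)$. Part (i), applied with offsets $\pm\epsilon/2$, places this probability between $\prod_{u\in e}\tilde z_u^-(\ell)$ and $\prod_{u\in e}\tilde z_u^+(\ell)$, up to an error $Me^{-\gamma/\kappa}$.

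At any CN $v$, the bits that contain a CN of $e-v$ have mass at most $r\kappa\le\epsilon/2$. Suppose that $\tilde x_w^-(\ell)\ge x_w^-(\ell)$ and $\tilde x_w^+(\ell)\le x_w^+(\ell)$ for all $w\notin e$. Then, for every $v$,
$$\tilde\lambda_v(\tilde{\boldsymbol x}^-(\ell))-\tfrac\epsilon2\ge\lambda_v(\boldsymbol x^-(\ell))-\epsilon,\qquad\tilde\lambda_v(\tilde{\boldsymbol x}^+(\ell))+\tfrac\epsilon2\le\lambda_v(\boldsymbol x^+(\ell))+\epsilon.$$
By induction, these inequalities hold for all $\ell$. For $u\in e$ we have $\tilde t_u+1=t_u$, so they give $\tilde z_u^-\ge x_u^-$ and $\tilde z_u^+\le x_u^+$. This completes the proof of the following theorem.

**Theorem 1.** For all $r,t,c$ and $\epsilon\in(0,1]$, there is $\gamma>0$ with the following property. Take any GPC and erasure channel with parameters $(r,t,c,\kappa)$, and any schedule of any length $L$. Let $M$ be the code length, and put $\zeta=Me^{-\gamma/\kappa}$.

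**(i)** The decoder can be coupled with two families $(\tau_v^-)_{v\in V}$ and $(\tau_v^+)_{v\in V}$ of times in $\{1,\dots,L,\infty\}$. Within each family the times are independent, and $\mathbb P(\tau_v^\pm>\ell)=z_v^\pm(\ell)$. With probability at least $1-\zeta$,
$$\{v:\tau_v^->\ell\}\ \subseteq\ A_\ell\ \subseteq\ \{v:\tau_v^+>\ell\}\qquad\text{for all }\ell\le L.$$

**(ii)** For every bit $e$ with $p_e>0$ and every $\ell\le L$,
$$\prod_{u\in e}x_u^-(\ell)-\zeta\ \le\ P_e(\ell)\ \le\ \prod_{u\in e}x_u^+(\ell)+\zeta .$$

## IV. Applications of the DE

The bit error rate (BER) of bit $e$ after $\ell$ steps is $p_eP_e(\ell)$. Recursion (1) also describes miscorrection-free bounded distance decoding on the binary symmetric channel, so all results apply to that model. Since $\gamma$ does not depend on $L$, part (ii) passes to the limit $\ell\to\infty$ for an infinite schedule.

### A. BER Prediction

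For $j\ge1$, the function $\Psi_{\ge j}$ is 1-Lipschitz. So $x_v^\pm(\ell)$ differs from the DE without offset by at most $\epsilon\ell(rc)^\ell$. For fixed $r,t,c$ and $\ell$, Theorem 1 therefore proves that the DE of [4] is asymptotically exact whenever $\kappa\ln M\to0$.

If all $t_v\ge2$, the offset can be removed uniformly in $\ell$. Let $Q_e(\ell;a)=\prod_{u\in e}x_u(\ell)$, computed from (2) with $\sigma=0$ and all erasure probabilities multiplied by $a$.

**Corollary 1.** For all $r,t,c$ and $\delta\in(0,1)$, there is $\gamma>0$ such that, in the setting of Theorem 1 with all $t_v\ge2$,
$$Q_e(\ell;1-\delta)-\delta-\zeta\ \le\ P_e(\ell)\ \le\ Q_e(\ell;1+\delta)+\delta+\zeta\qquad(\ell\le L).$$

*Proof.* Put $K=rc+1$ and $\epsilon=\delta^2/(4K^2)$. Let $\boldsymbol y^\pm$ be the DE without offset for the factors $1\pm\delta$. We show by induction that $x_v^+\le y_v^++\epsilon$ and $y_v^-\le x_v^-+\epsilon$. We use $\Psi_{\ge2}(\lambda)\le\lambda^2$.

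For the first claim, put $\lambda=\lambda_v(\boldsymbol y^+(\ell))$. Then $\lambda_v(\boldsymbol x^+(\ell))+\epsilon\le\lambda+K\epsilon$. If $K\epsilon\le\delta\lambda$, the updated values satisfy $x_v^+\le y_v^+$. Otherwise $\lambda+K\epsilon\le2K\epsilon/\delta=\sqrt\epsilon$, and the updated $x_v^+$ is at most $\epsilon$.

For the second claim, put $\lambda=\lambda_v(\boldsymbol y^-(\ell))$. Then $\lambda_v(\boldsymbol x^-(\ell))-\epsilon\ge\lambda-K\epsilon$. If $K\epsilon\le\delta\lambda$, the updated values satisfy $y_v^-\le x_v^-$. Otherwise $\lambda\le\sqrt\epsilon$, and the updated $y_v^-$ is at most $\epsilon$.

Since $r\epsilon\le\delta$, Theorem 1(ii) gives the result. ∎

Consider, for example, window decoding of a chain as in Example 1, with fixed $r,t,c$, all $t_v\ge2$, and $M=e^{o(n)}$. The curves of $\mathrm{BER}/p$ given by the DE and by the decoder then agree up to a factor $1+o(1)$ in $p$ and an additive $o(1)$. This holds uniformly over the positions, the window length and the number of iterations.

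### B. Decoding Schedules of Bounded Complexity

Combining the two bounds shows that, at a small cost in channel quality, a bounded number of attempts per component code is enough.

**Corollary 2.** In the setting of Corollary 1, with $\gamma$ decreased if necessary, there is a deterministic schedule $\mathcal W'_\ell\subseteq\mathcal W_\ell$ in which every CN appears at most $1+8c(rc+1)^2/\delta^2$ times. On the channel with erasure probabilities $(1-\delta)^2p_e$, it achieves
$$P_e'(\ell)\le P_e(\ell)+2\delta+2\zeta\qquad(\ell\le L).$$

*Proof.* Take $\epsilon$ as in Corollary 1. Run the DE with offset $\epsilon$ for the better channel and the original schedule. For each CN $v$, keep its first attempt. Keep a later attempt if $\lambda_v$ has fallen by more than $\epsilon/2$ since the last kept one. At most $1+2c/\epsilon$ attempts are kept.

By induction on $\ell$, the DE with offset $\epsilon/2$ for the new schedule is at most the DE just computed. Theorem 1 and the proof of Corollary 1 give
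$$P'_e(\ell)\le Q_e\big(\ell;(1+\delta)(1-\delta)^2\big)+\delta+\zeta\le Q_e(\ell;1-\delta)+\delta+\zeta .$$
Now apply the lower bound of Corollary 1. ∎

### C. A Staircase Code of Exponential Length

The error $\zeta$ tends to zero with $\kappa$ as long as $\ln M\le\gamma/(2\kappa)$. In general, only the constant in this condition can be improved.

**Proposition 1.** There are $t,c,C$ such that, for arbitrarily small $\kappa$, some staircase code and channel with parameters $(2,t,c,\kappa)$ and $\ln M\le C/\kappa$ have the following property. For some schedule and some bit $e$, and for every $\epsilon\in[0,1]$, the probability $P_e(L)$ is at distance at least $1/3$ from the interval
$$\Big[\prod_{u\in e}x_u^-(L),\ \prod_{u\in e}x_u^+(L)\Big].$$

*Proof.* Put $a=2t/3$. By Chebyshev's inequality, we can fix $t$ so large that
$$\Psi_{\ge t}(1.1a+1)\le0.1,\qquad\Psi_{\ge t}(1.9a-1)\ge0.9.$$
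Take positions $1,\dots,L+1$ with $n$ CNs each. Block $i\in[L]$ has one bit for each pair of CNs at positions $i$ and $i+1$. Let
$$t_v=t,\qquad p_e=\kappa=a/n,\qquad c=2a,\qquad L=\lceil e^{3an}\rceil.$$
For large $n$, we have $\ln M\le4a^2/\kappa$. Let $e$ be a bit of block $L$.

The first schedule decodes position $i$ at step $i$. The second is the same, except that its first step is empty. For $2\le i\le L$, both give the update $x_i=\Psi_{\ge t}(a(x_{i-1}+1)+\sigma)$. By induction, $x_i^+\le0.1$ for the first schedule and $x_i^-\ge0.9$ for the second. Position $L+1$ is never decoded, so the two intervals lie in $[0,0.1]$ and $[0.9,1]$.

A block has no erasure with probability $(1-a/n)^{n^2}\ge e^{-2an}$. With probability $1-o(1)$, this happens for one of the blocks $1,\dots,L-1$. Beyond such a block, both schedules produce the same result. The two values of $P_e(L)$ therefore differ by $o(1)$, and one of them is at distance at least $0.4-o(1)$ from its interval. ∎

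## V. Conclusion

For GPCs with bounded degrees, correction capabilities and erasure loads, and with small overlap $\kappa$, the DE with a small offset bounds the erasure decoder from both sides under every schedule. This holds up to code lengths exponential in $1/\kappa$, and that order is optimal.

The constant $\gamma$ from the proof is too small to give numerical guarantees at practical lengths. The accuracy is additive, so error floors are not resolved. Better constants and a treatment of miscorrections over such long schedules are left for future work.

## References

[1] P. Elias, "Error-free coding," *IRE Trans. Inf. Theory*, 1954.

[2] B. P. Smith, A. Farhood, A. Hunt, F. R. Kschischang, and J. Lodge, "Staircase codes: FEC for 100 Gb/s OTN," *J. Lightw. Technol.*, 2012.

[3] A. Y. Sukmadji, U. Martínez-Peñas, and F. R. Kschischang, "Zipper codes," *J. Lightw. Technol.*, 2022.

[4] S. Miao, J. Mandelbaum, L. Rapp, H. Jäkel, and L. Schmalen, "Performance analysis of generalized product codes with irregular degree distribution," arXiv:2401.16977.

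[5] Y.-Y. Jian, H. D. Pfister, and K. R. Narayanan, "Approaching capacity at high-rates with iterative hard-decision decoding," arXiv:1202.6095.

[6] L. M. Zhang, D. Truhachev, and F. R. Kschischang, "Spatially-coupled split-component codes with iterative algebraic decoding," arXiv:1512.01132.

[7] A. R. Iyengar, P. H. Siegel, R. L. Urbanke, and J. K. Wolf, "Windowed decoding of spatially coupled codes," *IEEE Trans. Inf. Theory*, 2013.

[8] M. Schwartz, P. H. Siegel, and A. Vardy, "On the asymptotic performance of iterative decoders for product codes," arXiv:cs/0508085.

[9] J. Justesen, "Performance of product codes and related structures with iterated decoding," *IEEE Trans. Commun.*, 2011.

[10] C. Häger, H. D. Pfister, A. Graell i Amat, and F. Brännström, "Density evolution for deterministic generalized product codes on the binary erasure channel at high rates," arXiv:1512.00433.

[11] C. Häger, A. Graell i Amat, H. D. Pfister, and F. Brännström, "Density evolution for deterministic generalized product codes with higher-order modulation," arXiv:1604.06553.

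[12] B. Pittel, J. Spencer, and N. Wormald, "Sudden emergence of a giant k-core in a random graph," *J. Combin. Theory Ser. B*, 1996.

[13] M. Molloy, "Cores in random hypergraphs and Boolean formulas," *Random Structures Algorithms*, 2005.

[14] O. Riordan, "The k-core and branching processes," arXiv:math/0511093.

[15] E. Bayraktar, S. Chakraborty, and X. Zhang, "K-core in percolated dense graph sequences," arXiv:2012.09730.

[16] S. Franz and M. Leone, "Replica bounds for optimization problems and diluted spin systems," *J. Stat. Phys.*, 2003.

[17] A. Montanari, "Tight bounds for LDPC and LDGM codes under MAP decoding," *IEEE Trans. Inf. Theory*, 2005.

[18] T. Sellke, "On the asymptotic distribution of the size of a stochastic epidemic," *J. Appl. Probab.*, 1983.

[19] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. ACM SIGKDD*, 2003.

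[20] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[21] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, 1960.
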